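\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Corrected Regret Bound for\\
Distributed Primal-Dual Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $O(\sqrt T)$ regret theorem of Yang and Li for their distributed primal-dual
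algorithm DROM comes with two gaps: 1) the regret that it bounds is not defined;
2) the arXiv paper gives no proof. For the saddle-point regret, we prove the
stated inequality, with the stated constant, by adding the squares of the two
update equations and telescoping. The proof invokes no earlier regret bound and
needs no restriction on the nuclear norm of the iterates. It also covers periodic
communication on a fully connected network. For the ordinary regret and for the
nuclear-norm regularized regret, we show that the theorem is false: both grow
linearly on a stream that repeats one example and meets every hypothesis.
\end{abstract}

\section{Introduction}

Multi-task learning trains related predictors together so that each benefits
from the data of the others~\cite{caruana}. A common way to couple the tasks is
to penalize the nuclear norm of their parameter matrix, which ordinarily costs a
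full singular value decomposition per step. Xiao et al.~\cite{xiao} avoided this
cost with a penalized saddle-point formulation that needs only a leading singular
pair, and obtained an $O(1/\sqrt T)$ rate for a fixed objective. Yang and
Li~\cite{yangli} built on it an online distributed algorithm, DROM. Their main
result (Theorem~1 there) asserts that
\begin{equation}\label{claim}
R_T\le B_T:=m\sqrt T\left(D^2+(\kappa\beta+\lambda D)^2+(\rho+\lambda D)^2\right),
\end{equation}
with constants recalled below. Their arXiv paper points to~\cite{xiao} for the
method but contains no proof, and we know of none elsewhere. It defines an
ordinary regret $\Reg_T$, but not the symbol $R_T$.

The standard route to such a bound is to apply the regret theorem for online
gradient descent~\cite{zinkevich} to each of the two players and add the
results~\cite{nedic,orabona}. Indeed, $B_T$ is exactly the sum of the two usual
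bounds, which suggests reading $R_T$ as the saddle-point regret. However, DROM
updates its variables one after the other, so this route leaves a third term to
be estimated. Alternation has been analyzed for proximal steps
in~\cite{chambolle}, and for bilinear games by means of energy functions with a
step-dependent cross term in~\cite{bailey,wibisono,nan}.

This paper makes three contributions:
\begin{enumerate}
\item We prove~\eqref{claim} for the saddle-point regret in three short steps
(Theorem~\ref{main}). Expanding the objective around the comparator makes the
coupling cancel within each round, so neither a third term nor a modified energy
appears. The closing telescoping step is the usual one~\cite{zinkevich,bansal}.
\item The same computation recovers the constant that~\cite{yangli} states for
periodic communication, when the network is fully connected
(Theorem~\ref{periodic}).
\item We show that a correction of the statement is unavoidable. If $R_T$ means
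$\Reg_T$, or the regret of the regularized objective, then~\eqref{claim} is false
(Theorem~\ref{counter}). Thus we do not prove the theorem under those readings,
and no proof of it exists.
\end{enumerate}

\section{Algorithm}

We recall the setting of~\cite{yangli}. There are $m$ tasks. In round $t$, task
$i$ holds a predictor $\w_t^i\in\mathbb R^d$, receives a labeled instance
$(\x_t^i,y_t^i)$, and pays a loss $f_t^i(\w_t^i)$. The predictors are the columns
of $\W_t\in\mathbb R^{d\times m}$. The ordinary regret against a matrix $\W$ with
columns $\w^i$ is
\[
\Reg_T(\W)=\sum_{t=1}^T\sum_{i=1}^m\left(f_t^i(\w_t^i)-f_t^i(\w^i)\right).
\]
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner
product and norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for its
dual, the nuclear norm.

The algorithm also keeps weights $\gamma_t^i$ and a dual matrix $\A_t$, both
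defined below, and starts from $\W_1=\A_1=\mathbf 0$. Its iterates are compared
with a fixed pair $(\W,\A)$. We use the standing assumptions of~\cite{yangli} in
the following form:
\begin{itemize}
\item Each $f_t^i$ is convex, with subgradients $\nabla f_t^i$ of norm at most
$\beta$.
\item The weights satisfy $0\le\gamma_t^i\le\kappa$.
\item The columns of $\W$ and of all $\W_t$ lie in a set of diameter at most $D$.
The same holds for $\A$ and all $\A_t$. Both sets contain $\mathbf 0$, so every
such column has norm at most $D$.
\end{itemize}

\subsection{Adversarial Learning}

To limit the influence of outliers, the loss is passed through
$h(u)=\min(u^p,\xi)$, where $0<p<1$ and $\xi>0$. The weight $\gamma_t^i$ is the
slope of $h$ at $u=f_t^i(\w_t^i)$, namely $pu^{p-1}$ if $u^p\le\xi$ and $0$
otherwise. Put
\[
\ell_t(\W)=\sum_{i=1}^m\gamma_t^if_t^i(\w^i),\qquad
\bG_t=\left[\gamma_t^1\nabla f_t^1(\w_t^1),\ldots,
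\gamma_t^m\nabla f_t^m(\w_t^m)\right].
\]
Then $\bG_t$ is a subgradient of $\ell_t$ at $\W_t$, and its columns have norm at
most $\kappa\beta$. For $\lambda>0$, the regularized regret is
\[
\Reg_T^\lambda(\W)=\sum_{t=1}^T\left(\ell_t(\W_t)+\lambda\|\W_t\|_*
-\ell_t(\W)-\lambda\|\W\|_*\right).
\]

\subsection{Projection-free Optimization}

For $\rho>0$, the saddle-point objective of~\cite{xiao,yangli} is
\[
L_t(\W,\A)=\ell_t(\W)+\lambda\ip{\A}{\W}-\rho\,\phi(\A),\qquad
\phi(\A)=\max(\|\A\|_2-1,\,0).
\]
If $\|\A_t\|_2>1$, let $\bU_t=\mathbf u\mathbf v^\top$ for a leading pair of unit
singular vectors of $\A_t$. Otherwise let $\bU_t=\mathbf 0$. Then
$\|\bU_t\|\le1$, and for every $\A$,
\begin{equation}\label{sub}
\phi(\A_t)-\phi(\A)\le\ip{\bU_t}{\A_t-\A}.
\end{equation}
Indeed, in the first case $\phi(\A_t)=\ip{\bU_t}{\A_t}-1$ and
$\phi(\A)\ge\ip{\bU_t}{\A}-1$, while in the second $\phi(\A_t)=0$. The DROM
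update is
\begin{equation}\label{drom}
\A_{t+1}=\A_t+\eta_t(\lambda\W_t-\rho\bU_t),\qquad
\W_{t+1}=\W_t-\eta_t(\bG_t+\lambda\A_{t+1}).
\end{equation}
It is displayed in~\cite{yangli} for $\lambda=\rho=1$. As in the matrix form
given there, every column is updated in every round; Remark~\ref{skip} discusses
the variant in which a worker skips the rounds with $\gamma_t^i=0$. The
\emph{saddle-point regret} is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=L_t(\W_t,\A)-L_t(\W,\A_t).
\]

\section{Distributed Learning}

Worker $i$ carries out column $i$ of~\eqref{drom}, and a server computes $\bU_t$
from the dual columns. It therefore suffices to analyze~\eqref{drom}. Let
\[
C=m(\kappa\beta+\lambda D)^2+m(\rho+\lambda D)^2,
\qquad\text{so that}\qquad B_T=\sqrt T\,(mD^2+C).
\]

\begin{thm}\label{main}
Run~\eqref{drom} with $\eta_t=1/\sqrt t$ on any data sequence. Under the standing
assumptions, for every $T\ge1$ and every comparator pair $(\W,\A)$,
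\[
R_T\le m\sqrt T\left(D^2+(\kappa\beta+\lambda D)^2+(\rho+\lambda D)^2\right).
\]
\end{thm}

\begin{proof}
\emph{Step 1: expand around the comparator.} Put
\[
\X_t=\W_t-\W,\quad \Y_t=\A_t-\A,\quad
\bP_t=\bG_t+\lambda\A,\quad \bQ_t=\lambda\W-\rho\bU_t .
\]
Add and subtract $L_t(\W,\A)$ in $r_t$. Convexity of $\ell_t$ and~\eqref{sub}
give
\begin{equation}\label{linear}
r_t\le\ip{\bP_t}{\X_t}-\ip{\bQ_t}{\Y_t}.
\end{equation}

\emph{Step 2: square the updates.} With $\eta=\eta_t$, write~\eqref{drom} as
\[
\Y_{t+1}-\eta\lambda\X_t=\Y_t+\eta\bQ_t,\qquad
\X_{t+1}=\X_t-\eta(\bP_t+\lambda\Y_{t+1}).
\]
Take squared norms, and drop $\eta^2\lambda^2\|\X_t\|^2$ from the left side of
the first equation:
\begin{align*}
\|\Y_{t+1}\|^2-2\eta\lambda\ip{\X_t}{\Y_{t+1}}
&\le\|\Y_t\|^2+2\eta\ip{\bQ_t}{\Y_t}+\eta^2\|\lambda\W-\rho\bU_t\|^2,\\
\|\X_{t+1}\|^2+2\eta\lambda\ip{\X_t}{\Y_{t+1}}
&=\|\X_t\|^2-2\eta\ip{\bP_t}{\X_t}+\eta^2\|\bG_t+\lambda\A_{t+1}\|^2.
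\end{align*}
Add the two lines. The coupling terms cancel, and by the column bounds the two
last terms total at most $\eta^2C$. In terms of
$E_t=mD^2-\frac12(\|\X_t\|^2+\|\Y_t\|^2)\in[0,mD^2]$, this says
\begin{equation}\label{step}
\ip{\bP_t}{\X_t}-\ip{\bQ_t}{\Y_t}\le\frac{E_{t+1}-E_t}{\eta}+\frac{\eta C}{2}.
\end{equation}

\emph{Step 3: telescope.} Since $E_t\ge0$ and
$\frac1{2\sqrt t}\le\sqrt t-\sqrt{t-1}$, inequalities~\eqref{linear}
and~\eqref{step} give
\[
r_t\le\sqrt t\,(E_{t+1}+C)-\sqrt{t-1}\,(E_t+C).
\]
Hence $R_T\le\sqrt T\,(E_{T+1}+C)\le\sqrt T\,(mD^2+C)$.
\end{proof}

\begin{remark}
The standard route bounds the regret of the primal player on
$L_t(\cdot,\A_{t+1})$ and that of the dual player on $L_t(\W_t,\cdot)$. Those two
bounds already add up to $B_T$, and $R_T$ contains the further term
$\lambda\sum_t\ip{\A_t-\A_{t+1}}{\W_t-\W}$. Estimating it by Cauchy--Schwarz adds
$2m\lambda D(\rho+\lambda D)\sqrt T$ and so misses~\eqref{claim}. Step~2 replaces
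these three estimates by one.
\end{remark}

The statement in~\cite{yangli} also mentions the radius $\rho/\lambda$ and the
maximizers $\A_t^*$ of $\ip{\cdot}{\W_t}$ over the unit spectral ball.
Theorem~\ref{main} needs neither. They enter when one returns from $L_t$ to the
nuclear norm by the exact-penalty argument underlying~\cite{xiao}.

\begin{cor}\label{nuclear}
In Theorem~\ref{main}, suppose that $\|\W\|_*\le\rho/\lambda$ and that every
matrix in the unit spectral ball is allowed as a dual comparator. Then
\begin{equation}\label{defect}
\Reg_T^\lambda(\W)\le B_T+\lambda\left(\sum_{t=1}^T\|\W_t\|_*
-\Big\|\sum_{t=1}^T\W_t\Big\|_*\right).
\end{equation}
Equivalently, the regularized regret is at most $B_T$ when the nuclear norm is
charged at the average iterate. In particular, $\Reg_T^\lambda(\W)\le B_T$
whenever $\A_t^*$ can be chosen independent of $t$.
\end{cor}

\begin{proof}
We have $\lambda\ip{\A_t}{\W}\le\lambda(1+\phi(\A_t))\|\W\|_*
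\le\lambda\|\W\|_*+\rho\,\phi(\A_t)$, and therefore
$L_t(\W,\A_t)\le\ell_t(\W)+\lambda\|\W\|_*$. Choose $\A$ with $\|\A\|_2\le1$ and
$\ip{\A}{\sum_t\W_t}=\|\sum_t\W_t\|_*$. Then
$\sum_tL_t(\W_t,\A)=\sum_t\ell_t(\W_t)+\lambda\|\sum_t\W_t\|_*$, so
Theorem~\ref{main} gives~\eqref{defect}. If $\A_t^*=\A^*$ for all $t$, then
$\sum_t\|\W_t\|_*=\ip{\A^*}{\sum_t\W_t}\le\|\sum_t\W_t\|_*$.
\end{proof}

\section{Decentralized Periodic Communication}

The variant DROM-D of~\cite{yangli} moves the primal variable first and
communicates once every $\tau$ rounds. Round $t$ belongs to period
$k=\lceil t/\tau\rceil$, which starts at round $s=(k-1)\tau+1$. On a fully
connected network the update is
\begin{equation}\label{dromd}
\W_{t+1}=\W_t-\eta(\bG_t+\lambda\A_t),\qquad
\A_{t+1}=\A_t+\eta(\lambda\W_{t+1}-\rho\bU_s),\qquad \eta=1/\sqrt k .
\end{equation}

\begin{thm}\label{periodic}
Let $m\ge2$. Under the standing assumptions, the update~\eqref{dromd} satisfies
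\[
R_T\le\sqrt{\lceil T/\tau\rceil}\,(mD^2+\tau^2C).
\]
\end{thm}

\begin{proof}
Keep the notation of Theorem~\ref{main}. Two uses of~\eqref{sub} give
$\phi(\A_t)-\phi(\A)\le\ip{\bU_t}{\A_t-\A_s}+\ip{\bU_s}{\A_s-\A}$, so Step~1
becomes
\[
r_t\le\ip{\bP_t}{\X_t}-\ip{\bQ_s}{\Y_t}+\rho\ip{\bU_t-\bU_s}{\A_t-\A_s}.
\]
The last term is at most $2\rho\,(t-s)\,\eta\,(\rho+\lambda D\sqrt m)$, which is
at most $(t-s)\eta C$ because $m\ge2$. Next write~\eqref{dromd} as
\[
\X_{t+1}+\eta\lambda\Y_t=\X_t-\eta\bP_t,\qquad
\Y_{t+1}=\Y_t+\eta(\bQ_s+\lambda\X_{t+1}),
\]
and square and add as in Step~2. The terms $2\eta\lambda\ip{\X_{t+1}}{\Y_t}$
cancel, and $\|\bP_t\|^2+\|\lambda\W_{t+1}-\rho\bU_s\|^2\le C$.
So~\eqref{step} holds with $\bQ_s$ in place of $\bQ_t$, and
\[
r_t\le\sqrt k\,(E_{t+1}-E_t)+\left(t-s+\tfrac12\right)C/\sqrt k .
\]
Let $s'=\min(s+\tau,T+1)$. Since $\sum_{j=0}^{\tau-1}(j+\frac12)=\tau^2/2$, the
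argument of Step~3 shows that period $k$ contributes at most
$\sqrt k\,(E_{s'}+\tau^2C)-\sqrt{k-1}\,(E_s+\tau^2C)$. Now sum over $k$.
\end{proof}

\begin{remark}
When $\tau$ divides $T$, the bound equals
$m\sqrt T\,\tau^{3/2}\big((D/\tau)^2+(\kappa\beta+\lambda D)^2
+(\rho+\lambda D)^2\big)$, the expression in Theorem~2 of~\cite{yangli}. We make
no claim for sparse networks, where the locally computed singular vectors need
not form a subgradient of $\phi$.
\end{remark}

\section{Counterexample}

We now show that~\eqref{claim} fails for $\Reg_T$ and $\Reg_T^\lambda$. In
particular, the last term of~\eqref{defect} cannot be removed. The iterates will
circle the saddle point forever. For a constant step size, this behavior and the
invariant $H_\eta$ used below appear in Bailey, Gidel and
Piliouras~\cite[Lemma~7 of the arXiv version]{bailey}. We adapt their argument to
decreasing steps.

\begin{thm}\label{counter}
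Let $d,m\ge1$, $\lambda=\rho=\xi=1$, $p=1/2$ and $\eta_t=1/\sqrt t$. There are a
convex loss and a data stream, the same in every round, on which DROM satisfies
the standing assumptions with $\beta=3/8$, $\kappa=2$ and $D=2$, has
$\gamma_t^i>0$ and $\|\W_t\|_*<\rho/\lambda$ throughout, and suffers
\[
\Reg_T(\e_1\e_1^\top)\ge\frac{T}{24},\qquad
\Reg_T^\lambda(\mathbf 0)\ge\frac{T-1-3\sqrt T}{96}.
\]
Both lower bounds hold whichever of $f_t^i$, $\gamma_t^if_t^i$ and
$h\circ f_t^i$ is used to measure the loss.
\end{thm}

\begin{proof}
\emph{The data.} Use the loss
$\frac14\max\left(1-y\ip{\x}{\w},\frac12\right)^2$, a squared hinge loss whose
floor keeps the slope of $h$ at most $2$. Let primal and dual columns range over
the unit ball. Task~1 always receives $(\e_1/2,\,1)$, and the other tasks always
receive $(\mathbf 0,1)$. The other tasks have constant loss, and only the
$(1,1)$ entries $w_t,a_t$ of $\W_t,\A_t$ ever move. For $w\in[-1,1]$, task~1 has
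\[
f(w)=\frac{(2-w)^2}{16},\qquad h(f(w))=\frac{2-w}{4}<\xi .
\]
So if $|w_t|<1$, its weight is $\gamma_t=2/(2-w_t)\in[\frac23,2]$, and
$\gamma_tf'(w_t)=-\frac14$. Put $b_t=a_t-\frac14$. As long as $|w_t|,|a_t|<1$,
the update~\eqref{drom} reads
\begin{equation}\label{orbit}
b_{t+1}=b_t+\eta_tw_t,\qquad w_{t+1}=w_t-\eta_tb_{t+1},\qquad
(w_1,b_1)=(0,-\tfrac14).
\end{equation}

\emph{The orbit.} For $0\le\eta\le1$ let
\[
H_\eta(w,b)=w^2+b^2+\eta wb=\tfrac{2+\eta}{4}(w+b)^2+\tfrac{2-\eta}{4}(w-b)^2 .
\]
Step $t$ of~\eqref{orbit} preserves $H_{\eta_t}$, whose value before and after is
$w_t^2+b_tb_{t+1}$. At a fixed $(w,b)$, lowering $\eta$ cannot increase
$H_\eta/(2-\eta)$ and cannot decrease $H_\eta/(2+\eta)$. These two ratios start
at $\frac1{16}$ and $\frac1{48}$, and both equal $(w^2+b^2)/2$ at $\eta=0$.
Following them along the orbit to time $t$, and then lowering $\eta$ to $0$, we
obtain
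\begin{equation}\label{annulus}
\tfrac1{24}\le w_t^2+b_t^2\le\tfrac18\qquad\text{for all }t .
\end{equation}
Thus $|w_t|<\frac12$ and $|a_t|<\frac34$, so by induction~\eqref{orbit} describes
the whole run.

\emph{The regrets.} Let $\psi_t$ be any of $f$, $\gamma_tf$ and $h\circ f$. Its
slope on $[-1,1]$ lies in $[-\frac34,-\frac1{12}]$. Therefore
\[
\psi_t(w_t)-\psi_t(1)\ge\tfrac1{24},\qquad
\psi_t(w_t)+|w_t|-\psi_t(0)\ge\tfrac14|w_t|\ge\tfrac12w_t^2 .
\]
The first inequality gives the first lower bound. For the second, let
$c_t=w_tb_t$. Then $c_{t+1}-c_t=\eta_t(w_t^2-b_{t+1}^2)$ by~\eqref{orbit}, and
$|c_t|\le\frac1{16}$ by~\eqref{annulus}. Summation by parts gives
\[
\sum_{t=1}^T(w_t^2-b_{t+1}^2)
=\sqrt T\,c_{T+1}-\sum_{t=1}^T\left(\sqrt t-\sqrt{t-1}\right)c_t
\ge-\frac{\sqrt T}{8}.
\]
Also $\sum_{t=1}^T(w_t^2+b_{t+1}^2)\ge(T-1)/24$ by~\eqref{annulus}. Adding the
two yields $\frac12\sum_{t=1}^Tw_t^2\ge(T-1-3\sqrt T)/96$.
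\end{proof}

\begin{remark}
The clause about $\A_t^*$ in~\cite{yangli} does not exclude this example. Here
$\sum_t\left(L_t(\W_t,\A_t^*)-L_t(\mathbf 0,\A_t)\right)
=\Reg_T^\lambda(\mathbf 0)$, so the fixed comparator $\A$ in Theorem~\ref{main}
cannot be replaced by the moving one $\A_t^*$. If the clause is instead read as
requiring $\A_t=\A_t^*$ for all $t>1$, it allows only the run
$\W_t\equiv\mathbf 0$. Indeed, we would then have $\bU_t=\mathbf 0$ and
$\|\W_t\|_*\ge\ip{\A_{t+1}}{\W_t}=\|\W_t\|_*+\eta_t\lambda\|\W_t\|^2$.
\end{remark}

\begin{remark}\label{skip}
The pseudocode in~\cite{yangli} lets a worker skip both updates when
$\gamma_t^i=0$. This agrees with~\eqref{drom} on every run without outliers,
including the one above. With outliers, skipping can make even $R_T$ linear. Take
$d=m=1$ and the first round above, so that $(w_2,a_2)=(\frac14,0)$, and then
supply $(x,y)=(8,-1)$ forever (now $\beta=36$). The loss is $\frac94$, so
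$\gamma_t=0$ and the worker never moves again. Against the comparator pair
$(0,1)$ we get $r_t=\frac14$ for every $t\ge2$. Theorem~\ref{main} therefore
requires an outlier to suppress only the loss gradient, as it does
in~\eqref{drom}.
\end{remark}

\section{Conclusion}

The bound stated by Yang and Li holds, with its exact constant, for the
saddle-point regret of the DROM update. Once the update is centered at the
comparator, the proof consists of two squared equations and one telescoping sum.
The bound passes to the regularized objective when the nuclear norm is charged at
the average iterate. It does not pass to the ordinary or regularized regret of
the individual iterates, both of which can be linear in $T$.

\end{document}
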